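# Self-localization with unknown sensor gains: a sharp connectivity threshold in planar wireless sensor networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the localization of $N$ fixed sensors from received signal strength when every sensor has its own unknown, bounded gain. The sensors are well spread over an unknown region. Each has about $k$ neighbors, with $C\log N\le k=o(N)$. The channel is log-normal, with known exponent and known noise level $s$. In the plane, at fixed $s$ and with a fixed number of anchors of which four are well placed, we prove that worst-case consistent localization is possible if and only if $k\gg N^{1/3}$. The minimax squared error has order $\min(1,s^2N/k^3)$ as long as $k^2\le sN$. In three dimensions, five well-placed anchors and $k\ge C\log N$ suffice for consistency. The planar obstruction is that a conformal deformation of the network can be almost entirely absorbed by the gains. We also quantify how far additional anchors can replace connectivity. Our estimators are centralized, and we make no claim on their running time.

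**Keywords:** Wireless sensor networks; Localization; Received signal strength indicator; Calibration; Multidimensional scaling; Minimax risk

## 1. Introduction

The received signal strength indicator (RSSI) is the cheapest source of range information in a wireless sensor network. Morral and Bianchi [1] convert RSSI readings into unbiased estimates of squared distances, process them by multidimensional scaling (MDS), and then refine the resulting map. This requires a known reference power, common to all nodes. In practice each node adds its own offset, which depends on its hardware, its mounting and its surroundings. Measuring these offsets on site defeats the purpose of self-localization.

In this paper we ask how many measurements are needed when the offsets are unknown. They add only one unknown per node, so one might expect them to cost little. The answer turns out to depend on the dimension. Consider well-spread networks with bounded gains and about $k$ neighbors per node, where $C\log N\le k=o(N)$. Let $s$ be the noise level on the logarithm of a distance.

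- **In the plane**, with a fixed number of anchors including four well-placed ones, the minimax squared error lies between constant multiples of $\min(1,s^2N/k^3)$ and $s^2N/k^3+k/N$ (Theorems 1 and 4). At fixed noise, $k\gg N^{1/3}$ neighbors are thus necessary and sufficient. For smaller $k$, each link must be measured $T\gg N/k^3$ times.
- **In space**, with five well-placed anchors, $k\ge C\log N$ is enough for consistency (Theorem 2).
- **Anchors help slowly in the plane.** If $s^2N/k^3\ge m^4$, any placement of $m$ anchors leaves an error of order at least $1/m$. Anchors spread along the boundary attain this order when also $sm^2\le k\le N/m^2$ (Theorems 1 and 3).

A conformal map rescales all short links at a node by nearly the same factor, which looks like a change of gain. In space the only conformal maps are the Möbius maps, and a few anchors exclude them. In the plane every injective holomorphic map is conformal. It shows in the data only through its Schwarzian derivative, a third-order effect. The main difficulty is to extract this weak signal at the optimal rate when the positions and gains are themselves unknown and irregular.

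Section 2 gives the model and discusses earlier work. Section 3 proves the lower bound. Section 4 extends MDS to unknown gains, and Section 5 adds the refinement that reaches the planar threshold. Section 6 concludes. The longer proofs are in the appendices.

## 2. The framework

### 2.1. Network model

Let $p\in\{2,3\}$, and let $\mathbb B$ be the closed unit ball of $\mathbb R^p$. Sensor $i$ has position $z_i$ and gain $g_i$. The positions are distinct, and $d_{ij}=|z_i-z_j|$. We are given a graph $\mathcal G$ of measured links, a range $r\le1$, and the positions of $m$ anchor sensors. Set $k=Nr^p$.

**Definition 1.** Let $\Lambda\ge1$. A network $\theta=(z,g,\Phi)$ is *$\Lambda$-admissible* if the following hold.

1. The map $\Phi:\mathbb B\to\mathbb R^p$ is $\Lambda$-bi-Lipschitz, $|\Phi|\le\Lambda$, and the sensors lie in $\Omega=\Phi(\mathbb B)$.
2. Every ball with center in $\Omega$ and radius $\rho\le1$, with $N\rho^p\ge\Lambda\log N$, contains between $N\rho^p/\Lambda$ and $\Lambda N\rho^p$ sensors.
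3. Pairs with $d_{ij}\le r/\Lambda$ are linked, and pairs with $d_{ij}>\Lambda r$ are not.
4. $|g_i|\le\Lambda$ for all $i$.

For large $\Lambda$, condition 2 holds for grids. It also holds with high probability for independent positions drawn from a density bounded above and below.

Put $\iota(z)=(1,z,|z|^2)^T\in\mathbb R^{p+2}$. The anchors are *well placed* if some $p+2$ of them satisfy $|\det(\iota(z_j))_j|\ge1/\Lambda$. This says quantitatively that they do not lie on a common sphere or hyperplane.

Let $\Theta$ be the set of $\Lambda$-admissible networks compatible with $\mathcal G$ and the anchor positions. We study the minimax risk
$$\mathcal R=\inf_{\hat z}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\max_i|\hat z_i-z_i|^2 .$$

### 2.2. Received signal model

We use the log-normal shadowing model of [1], with an offset $G_i$ at each end of a link:
$$P_{ij}=-\mathrm{PL}_0-10\eta\log_{10}d_{ij}+G_i+G_j+\text{noise}.$$
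The noise is centered Gaussian with variance $\sigma^2$. If transmit and receive offsets differ, averaging the two directions of a link gives this form. After averaging $T$ independent readings and rescaling, we observe on each link
$$Y_{ij}=g_i+g_j+\log d_{ij}+s\,\varepsilon_{ij},\qquad s=\frac{\sigma\ln10}{10\eta\sqrt T},\tag{1}$$
where the $\varepsilon_{ij}$ are independent standard Gaussians. We assume that $\eta$ and $s$ are known and that $0<s\le s_0$. The bound $s_0$ is arbitrary. Constants $c,C$ depend only on $p,\Lambda,s_0$ unless stated otherwise. In the plane we identify $\mathbb R^2$ with $\mathbb C$ and set
$$\Delta=\frac{s^2N}{k^3}=\Big(\frac{s}{kr}\Big)^2 .$$

### 2.3. Overview of related work

**Calibrated networks.** MDS-based localization goes back to [2], and [1] gives a distributed on-line version. Cramér–Rao bounds for RSSI are derived in [3], and the scaling of such bounds in large networks is studied in [4]. Error bounds from local distances appear in [5, 6]. None of these works has unknown node gains. We take from [1] the use of unbiased estimates of squared distances.

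**Unknown channel parameters.** Device offsets are treated as unknown parameters in [7]. Bounds and algorithms for unknown transmit powers appear in [8, 9, 10]. When only transmit powers are unknown, the two directions of a link reveal their differences. This is not so for the reciprocal gains in (1). We know of no earlier result on how the error scales in that case.

**Discrete conformal geometry.** Multiplying edge lengths by vertex factors is the discrete conformal equivalence of [11, 12]. Its third-order agreement with smooth conformal changes is known [13], and our lower bound is a statistical consequence of that fact. The lift $\iota$ is classical. So is the use of cross-ratios as discrete Schwarzian derivatives; see for instance [14].

## 3. The conformal ambiguity

**Theorem 1.** *Let $p=2$, $k\ge\Lambda\log N$ and $1\le m\le\sqrt{N/(4\Lambda\log N)}$. Suppose that $\Theta$ contains a $(\Lambda/4)$-admissible network with $\Phi$ the identity. Then, wherever the anchors are,*
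$$\mathcal R\ge c\,\min\big(m^{-2},\ \Delta\,m^{-6}\big).$$
*For the loss $N^{-1}\sum_i|\hat z_i-z_i|^2$, the same bound holds with an extra factor $m^{-2}$.*

*Proof.* Let $(z,g)$ be this network. Let $P$ be a polynomial of degree $m$ that vanishes at the anchors, normalized by $\max_{\mathbb B}|P|=1$. Bernstein's inequality gives $|P^{(j)}|\le m^j$ on $\mathbb B$. For $0<t\le1/(10m)$ define
$$f(\zeta)=\zeta+tP(\zeta),\qquad \tilde z_i=f(z_i),\qquad \tilde g_i=g_i-\tfrac12\log|f'(z_i)| .$$
Since $|f'-1|\le1/10$, the map $f$ changes distances by at most ten percent. It also fixes the anchors. Hence $(\tilde z,\tilde g,f)\in\Theta$.

For $x,y\in\mathbb B$, the trapezoidal rule gives
$$\frac{f(x)-f(y)}{x-y}=\frac{f'(x)+f'(y)}2+O(tm^3|x-y|^2).$$
Moreover,
$$\Big(\frac{f'(x)+f'(y)}2\Big)^2=f'(x)f'(y)+O(t^2m^4|x-y|^2).$$
The means of $Y_{ij}$ under the two networks therefore differ by at most
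$$Ctm^3d_{ij}^2.\tag{2}$$
There are at most $CNk$ links, each of length at most $\Lambda r$. The Kullback–Leibler divergence is thus at most $Ct^2m^6Nkr^4/s^2=Ct^2m^6/\Delta$. It is at most $1$ for $t^2=c\min(m^{-2},\Delta m^{-6})$.

Within distance $1/(2m)$ of a maximizer of $|P|$ we have $|P|\ge1/2$. At least $cN/m^2$ sensors lie there, and each of them has moved by at least $t/2$. Le Cam's two-point inequality [15, Chapter 2] gives both claims. ∎

*Remark 1.* The bound persists when links are created by a reception threshold instead of being given. Suppose that every pair is measured, and that $Y_{ij}$ is reported only if $Y_{ij}\le\log r$. The Fisher information for its mean $\mu$ is then at most
$$Cs^{-2}\exp\big(-(\mu-\log r)_+^2/(4s_0^2)\big).$$
Combine this with (2) and sum over dyadic ranges of $d_{ij}/r$. The squared Hellinger distance between the two networks is again at most $Ct^2m^6/\Delta$.

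*Remark 2.* The two networks differ by a small harmonic drift of the gains and by a smooth change of sensor density. Theorem 1 does not apply if such changes are excluded a priori, for example by assuming independent gains with a known mean.

## 4. MDS with unknown gains

The construction uses a small constant $\kappa$, then a constant $\tau\le\kappa^2$. We then assume $k\ge C_0\log N$ with $C_0$ large enough. All three depend only on $p,\Lambda,s_0$. We may also assume that $r$ is small, since otherwise the bounds below are trivial.

### 4.1. Preliminaries: a low-rank matrix

Let $H$ be the invertible symmetric matrix such that $\iota(z)^TH\iota(z')=|z-z'|^2$. Set $v_i(\theta)=e^{2g_i}\iota(z_i)/r$ and
$$D_{ij}(\theta)=v_i^THv_j=e^{2g_i+2g_j}d_{ij}^2/r^2 .$$
The matrix $D$ has rank at most $p+2$, whatever the gains.

A *Lorentz matrix* is a matrix $M$ with $M^THM=H$. It induces a Möbius map $\mu$, possibly orientation-reversing, through
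$$M\iota(z)=\lambda(z)\,\iota(\mu(z)).$$
The derivative of $\mu$ is $1/|\lambda|$ times an orthogonal matrix. The inverse of a bounded Lorentz matrix is bounded. Let $Q_x$ be the Lorentz matrix defined by $Q_x\iota(y)=\iota(x+ry)/r$. We refer to multiplication by $Q_x^{-1}$ as passing to *local coordinates at $x$*.

By adding independent Gaussian noise, we can split $Y_{ij}$ into five independent copies $Y^{(l)}_{ij}$ with the same mean and variance $5s^2$. On each link,
$$D^{(l)}_{ij}=r^{-2}\exp\big(2Y_{ij}^{(l)}-10s^2\big)$$
has mean $D_{ij}(\theta)\le C$ and variance at most $Cs^2$. We set $D^{(l)}_{ii}=0$.

Put $b=r/(12\Lambda)$. By condition 2, balls of radius $b$ centered in $\Omega$ contain at least $c_1k$ sensors. Call a pair *covered* if it lies in a clique of $\mathcal G$ with at least $c_1k$ sensors. A pair at distance at most $6b$ in any network of $\Theta$ is covered.

**Lemma 1.** *Let $I$ be a set of $q\ge c_1k$ sensors within distance $\Lambda r$ of $x$. Then the vectors $u_i=Q_x^{-1}v_i$ satisfy $|u_i|\le C$ and $\sum_{i\in I}u_iu_i^T\succeq cq\,\mathrm{Id}$.*

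*Proof.* The first bound is clear. For a unit vector $w$ and small $\rho$, the set $\{|y|\le\Lambda:\ |w^T\iota(y)|\le\rho^2\}$ lies within $C\rho$ of a sphere, a hyperplane or a point. It is therefore covered by $C\rho^{1-p}$ balls of radius $\rho$. By condition 2, at most $C\rho k$ sensors have their local position $(z_i-x)/r$ in this set. For a small constant $\rho$, this is less than $q/2$. ∎

**Lemma 2.** *From the first three copies one can compute estimates $\tilde D_{ij}$ such that, with probability at least $1-1/N$, $|\tilde D_{ij}-D_{ij}(\theta)|\le\tau/2$ for all covered pairs.*

*Proof.* For each covered pair, fix a clique of size $q\ge c_1k$ that contains it, and restrict all matrices to this clique. By Lemma 1, $D$ has $p+2$ nonzero singular values, all at least $cq$. Its pseudo-inverse $D^+$ has entries $O(q^{-2})$.

Clip the entries of $D^{(1)},D^{(2)},D^{(3)}$ at a constant level, high enough that their bias is at most $\tau'$. Let $A$ be the pseudo-inverse of the best rank-$(p+2)$ approximation of the first clipped matrix. Let $x$ be row $i$ of the second and $y$ be column $j$ of the third. Set $\tilde D_{ij}=x^TAy$.

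Each of the following bounds fails with probability at most $N^{-4}$ when $C_0$ is large.

The first matrix is within $2\tau'q$ of $D$ in operator norm [16, Section 4.4]. Hence $\|A-D^+\|\le C\tau'/q$ by perturbation of pseudo-inverses of equal rank [17]. Hoeffding's inequality gives $|x|^2,|y|^2\le Cq$. Thus $x^TAy=x^TD^+y+O(\tau')$.

Writing $D_i$ for column $i$ of $D$, we have
$$x^TD^+y-D_{ij}=(x-D_i)^TD^+y+D_i^TD^+(y-D_j).$$
The vectors $D^+y$ and $D^+D_i$ have entries $O(1/q)$, and $x$ is independent of $y$. By Hoeffding's inequality, both terms are $O(\tau')$. Take $\tau'$ small and apply a union bound. ∎

Let $\Theta_\tau$ be the set of networks of $\Theta$ with $|D_{ij}(\theta)-\tilde D_{ij}|\le\tau$ on all covered pairs. Any $\theta,\theta'\in\Theta_\tau$ satisfy
$$d'_{ij}\le C(d_{ij}+r)\ \text{ for all }i,j,\qquad d'_{ij}\le C(d_{ij}+\sqrt\tau\,r)\ \text{ if }d_{ij}\le6b.\tag{3}$$
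The first bound holds because $i$ and $j$ are joined by a path of at most $C(d_{ij}/r+1)$ links. The second holds because the gains are bounded.

### 4.2. Local frames

Fix any $\theta^0\in\Theta_\tau$. In this network, take a maximal $b$-separated set $\mathcal A$ of sensors. For $a\in\mathcal A$, let $I_a=\{i:d^0_{ia}\le b\}$. Write $a\sim a'$ if $d^0_{aa'}\le4b$, allowing $a=a'$. All pairs in $I_a\cup I_{a'}$ are then covered. Define
$$u_{ai}=Q_{z^0_a}^{-1}v_i(\theta^0),\qquad w_{ai}=\Big(\sum_{j\in I_a}u_{aj}u_{aj}^T\Big)^{-1}u_{ai}.$$
Lemma 1 gives $|w_{ai}|\le C/k$. For any network $\theta$ and $a\sim a'$, set
$$U_a(\theta)=\sum_{i\in I_a}v_i(\theta)w_{ai}^T,\qquad \Gamma_{aa'}(\theta)=U_a^THU_{a'}=\sum_{i\in I_a,\,j\in I_{a'}}D_{ij}(\theta)\,w_{ai}w_{a'j}^T .$$

Replacing $D$ by $D^{(l)}$, for $l=4,5$, gives unbiased estimates $\Gamma^{(l)}_{aa'}$. Each has variance at most $Cs^2/k^2$, and blocks that share no link are independent. With the norm $\|\Gamma\|^2=r^p\sum_{a\sim a'}|\Gamma_{aa'}|^2$, the true network $\theta^*$ satisfies
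$$\mathbb E\|\Gamma^{(l)}-\Gamma(\theta^*)\|^2\le Cs^2/k^2.\tag{4}$$

For $\theta\in\Theta_\tau$ we have $\Gamma_{aa'}(\theta)=\Gamma_{aa'}(\theta^0)+O(\tau)$, and $\Gamma_{aa}(\theta^0)=H$. We can therefore define, by a power series,
$$K_a=(H^{-1}\Gamma_{aa})^{-1/2}=\mathrm{Id}+O(\tau),\qquad F_a(\theta)=U_a(\theta)K_a .$$

**Lemma 3.** *For $\theta\in\Theta_\tau$, the matrix $F_a$ is Lorentz, and $Q_{z_a}^{-1}F_a$ is bounded. Moreover,*
$$F_a^{-1}v_i=u_{ai}+O(\tau)\quad(i\in I_a),\qquad F_a^{-1}F_{a'}=H^{-1}K_a^T\Gamma_{aa'}K_{a'}\quad(a\sim a').$$

*Proof.* Since $K_a^TH=HK_a$, we get $F_a^THF_a=HK_a(H^{-1}\Gamma_{aa})K_a=H$. Boundedness follows from $|w_{ai}|\le C/k$. Next, $F_a^{-1}=H^{-1}K_a^TU_a^TH$, which gives the last formula. Finally,
$$U_a^THv_i=\sum_{j\in I_a}w_{aj}D_{ji}(\theta)=Hu_{ai}+O(\tau).\qquad∎$$

### 4.3. Main algorithm

> **Algorithm 1: MDS with unknown gains**
>
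> 1. Compute $\tilde D$ and $\Theta_\tau$. If $\Theta_\tau$ is empty, output $0$.
> 2. Choose $\theta^0\in\Theta_\tau$ and compute the weights $w_{ai}$.
> 3. Choose $\theta^1\in\Theta_\tau$ minimizing $\|\Gamma(\theta)-\Gamma^{(4)}\|$.
>
> **Output:** the positions $z^1$.

Minimizers are understood up to a slack $r^2$, which affects none of the bounds. They can then be chosen measurably from a countable dense subset of $\Theta$. On the event of Lemma 2,
$$\|\Gamma(\theta^1)-\Gamma(\theta^*)\|\le2\|\Gamma^{(4)}-\Gamma(\theta^*)\|+r^2.\tag{5}$$
The complementary event contributes at most $C/N$ to the risk.

### 4.4. Convergence analysis

Two networks with similar blocks $\Gamma$ are related by an almost conformal map. To state this, set $h=\kappa r$. For a network with domain $\Omega=\Phi(\mathbb B)$, put
$$\delta(\zeta)=(1-|\Phi^{-1}(\zeta)|)/\Lambda,\qquad\Omega^\circ=\{\delta>2h\}.$$
The function $\delta$ is $1$-Lipschitz and $B(\zeta,\delta(\zeta))\subset\Omega$. The set $\Omega^\circ$ is connected.

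**Proposition 1.** *Let $\theta,\theta'\in\Theta_\tau$ and $e=\|\Gamma(\theta')-\Gamma(\theta)\|$. Let $\Omega$ be the domain of $\theta$. There is a smooth map $\varphi$ on $\Omega^\circ$, and for each $\xi\in h\mathbb Z^p\cap\Omega$ a Möbius map $\mu_\xi$ and a number $e_\xi\le C\tau$, such that $h^p\sum e_\xi^2\le Ce^2$ and the following hold.*

*(a) On $B(\xi,10h)$, $c\le|\nabla\mu_\xi|\le C$ and $|\nabla^2\mu_\xi|\le C/r$. All $\mu_\xi$ with $\xi$ within $2h$ of $\Omega^\circ$ have the same orientation.*

*(b) On $B(\xi,5h)\cap\Omega^\circ$, $|\nabla^j(\varphi-\mu_\xi)|\le Crh^{-j}e_\xi$ for $j\le2$. If $\xi\in\Omega^\circ$, then $\varphi(\xi)=\mu_\xi(\xi)$.*

*(c) For all sensors $i$ and all $\zeta,\zeta'\in\Omega^\circ$,*
$$|\varphi(\zeta)-z'_i|\le C(|\zeta-z_i|+r),\qquad c|\zeta-\zeta'|-Cr\le|\varphi(\zeta)-\varphi(\zeta')|\le C(|\zeta-\zeta'|+r).$$

*(d) Let $p=2$, and replace $\varphi$ by its conjugate if the $\mu_\xi$ reverse orientation. Then $\varphi=f+u$, where $f$ is holomorphic, $\|\nabla u\|_{L^2}\le Ce$ and $\sup|u|\le C\sqrt e$.*

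*The constants in (a), in (b) and in the bound $e_\xi\le C\tau$ do not depend on $\kappa$ or $\tau$.*

The proof is in Appendix A. It leads to the following two results, proved in Appendix B.

**Theorem 2.** *Let $p=3$, with well-placed anchors. Along any sequence of instances with $N\to\infty$, $k\ge C_0\log N$ and $r\to0$, Algorithm 1 satisfies $\sup_\Theta\mathbb E\max_i|z^1_i-z_i|^2\to0$.*

**Theorem 3.** *Let $p=2$ and $k\ge C_0\log N$. For any $\theta\in\Theta$ in which every point of $\partial\Omega$ is within $\omega$ of an anchor, Algorithm 1 satisfies*
$$\mathbb E\max_i|z_i^1-z_i|^2\le C\big(\omega^2+s/k+k/N\big).$$

If the $m$ anchors in Theorem 1 are evenly spread on the unit circle, both networks in its proof have $\omega\le C/m$. On such networks, the optimal squared error therefore has order $m^{-2}$ whenever $\Delta\ge m^4$ and $sm^2\le k\le N/m^2$. For fixed $s$, an example is $k=N^{1/5}$ with $m\le cN^{1/10}$.

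## 5. Position refinement: matching the Schwarzian derivative

In this section $p=2$. By Proposition 1, the pilot network $\theta^1$ differs from the truth essentially by a holomorphic map $f$. Up to a Möbius map, $f$ is determined by its Schwarzian derivative
$$\mathcal Sf=(f''/f')'-\tfrac12(f''/f')^2 .$$
We now estimate $\mathcal Sf$ by a statistic that is linear in the last copy of the data.

### 5.1. The statistic

Apply Proposition 1 to the pair $(\theta^1,\theta)$, for $\theta\in\Theta_\tau$. The lattice and $\delta$ now refer to the pilot. Write $e(\theta)=\|\Gamma(\theta)-\Gamma(\theta^1)\|$.

The cross-ratio
$$\operatorname{cr}(P_0,\dots,P_3)=\frac{4(P_1-P_0)(P_3-P_2)}{(P_2-P_0)(P_3-P_1)}$$
is invariant under holomorphic Möbius maps. It equals $1$ on equally spaced points of a line. For lattice points with $\delta(\xi)>10h$, define
$$X_\xi(\theta)=\log\operatorname{cr}\big(\mu_\xi^{-1}\mu_{\xi+jh}(\xi+jh):\ j=0,\dots,3\big).$$
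This is the logarithm of the cross-ratio of the points $\varphi(\xi+jh)$, with $\varphi$ conjugated as in Proposition 1(d).

By Lemma 3 and formula (8) in Appendix A, $X_\xi$ is a smooth function of a bounded number of blocks of $\Gamma(\theta)$. This function is determined by the pilot, has bounded derivatives, and vanishes at $\Gamma(\theta^1)$. Let $L_\xi$ be its differential at that point. Then
$$X_\xi(\theta)=L_\xi\big(\Gamma(\theta)-\Gamma(\theta^1)\big)+O(e_\xi^2).\tag{6}$$

Let $\psi\ge0$ be a smooth radial function, supported in the unit disc, with integral $1$. For $\delta(\zeta)\ge100h$ and $\rho=\delta(\zeta)/4$, set
$$\psi_{\zeta\xi}=\frac{h^2}{\rho^2}\,\psi\Big(\frac{\xi+3h/2-\zeta}{\rho}\Big),\qquad t_\zeta(\Gamma)=\frac2{h^2}\sum_\xi\psi_{\zeta\xi}L_\xi(\Gamma).$$
Finally, define the seminorm
$$\|\Gamma\|_*=\int_{\delta\ge100h}|t_\zeta(\Gamma)|\,\delta(\zeta)\,d^2\zeta .$$

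**Lemma 4.** *Conditionally on the first four copies, $\mathbb E\|\Gamma^{(5)}-\Gamma(\theta^*)\|_*^2\le C\Delta$.*

*Proof.* The variables $L_\xi(\Gamma^{(5)}-\Gamma(\theta^*))$ are centered, with variance at most $Cs^2/k^2$. Each is independent of all but a bounded number of the others. Since $\sum_\xi\psi_{\zeta\xi}^2\le Ch^2/\delta(\zeta)^2$, the $L^2$ norm of $t_\zeta(\Gamma^{(5)}-\Gamma(\theta^*))$ is at most $Cs/(kr\delta(\zeta))$. Apply Minkowski's inequality. ∎

### 5.2. The algorithm and its risk

> **Algorithm 2: planar refinement**
>
> 1. Run Algorithm 1 and compute the linear forms $t_\zeta$.
> 2. Choose $\hat\theta\in\Theta_\tau$ minimizing $e(\theta)/r+\|\Gamma(\theta)-\Gamma^{(5)}\|_*$.
>
> **Output:** the positions $\hat z$.

The analysis rests on a deterministic stability estimate, proved in Appendix C.

**Proposition 2.** *Suppose that the anchors are well placed. For $\theta,\tilde\theta\in\Theta_\tau$, put*
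$$Z=\frac{e(\theta)+e(\tilde\theta)}r+\|\Gamma(\tilde\theta)-\Gamma(\theta)\|_* .$$
*Then $\max_i|\tilde z_i-z_i|\le C(Z+r)$.*

**Theorem 4.** *Let $p=2$ and $k\ge C_0\log N$, with well-placed anchors. Algorithm 2 satisfies*
$$\sup_{\theta\in\Theta}\mathbb E\max_i|\hat z_i-z_i|^2\le C\Big(\frac{s^2N}{k^3}+\frac kN\Big).$$

*Proof.* On the event of Lemma 2, $\theta^*$ is a candidate in step 2. For the pair $(\theta^*,\hat\theta)$ this gives
$$Z\le2e(\theta^*)/r+2\|\Gamma^{(5)}-\Gamma(\theta^*)\|_*+r^2 .$$
By (4), (5) and Lemma 4, the second moment of $Z$ on this event is at most $C(\Delta+r^2)$. Apply Proposition 2, and note that $1/N\le r^2=k/N$. ∎

**Corollary.** *Under the assumptions of Theorems 1 and 4, with $m$ fixed and $k=o(N)$, we have $\mathcal R\to0$ if and only if $s^2N/k^3\to0$. If $k^2\le sN$, then*
$$\mathcal R\asymp\min\big(1,\ s^2N/k^3\big).\tag{7}$$

*Proof.* Combine the two theorems. The condition $k^2\le sN$ means $k/N\le\Delta$, and $\mathcal R\le C$ always holds. ∎

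## 6. Conclusion

For well-spread networks with arbitrary bounded gains and a few well-placed anchors, the cost of missing calibration depends sharply on the dimension. At fixed noise, logarithmically many neighbors suffice in space, whereas the plane requires more than $N^{1/3}$. The planar limit applies to every estimator, including MDS and maximum likelihood.

We have not determined the planar rate for $k^2>sN$, nor a rate in three dimensions. The upper bounds assume a known path-loss exponent. It also remains to reach the threshold with an efficient distributed algorithm in the spirit of [1].

## Appendix A. Proof of Proposition 1

For each lattice point $\xi\in\Omega$, condition 2 gives a sensor $i=i(\xi)$ with $|z_i-\xi|\le h$. Choose $a=a(\xi)\in\mathcal A$ with $i\in I_a$. Let $\mu_\xi$ be the Möbius map induced by
$$M_\xi=F_a(\theta')F_a(\theta)^{-1}.$$

Use local coordinates at $z_a$ in the source and at $z'_a$ in the target. By Lemma 3, $M_\xi$ is then bounded, and it maps $v_i(\theta)$ to $v_i(\theta')+O(\tau)$. The first coordinates of these two vectors are $e^{2g_i}$ and $e^{2g_i'}$. So the factor $\lambda$ is of order one at $z_i$.

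Since $\lambda$ is a quadratic polynomial with bounded coefficients, it remains of order one on $B(\xi,c_2r)$. Here $c_2$ does not depend on $\kappa$, and we take $\kappa$ much smaller than $c_2$. This proves the derivative bounds in (a). It also gives $|\mu_\xi-z'_i|\le Cr$ on that ball.

Let $|\xi'-\xi|\le10h$. By (3), the sensors $i(\xi)$ and $i(\xi')$ are within $C(\kappa+\sqrt\tau)r\le2b$ of each other in $\theta^0$. Hence $a\sim a'$, where $a'=a(\xi')$, and
$$M_\xi^{-1}M_{\xi'}=F_a(\theta)\,\big[F_a(\theta')^{-1}F_{a'}(\theta')\big]\,F_{a'}(\theta)^{-1}.\tag{8}$$
By Lemma 3, the bracket is a smooth function of $\Gamma_{aa},\Gamma_{aa'},\Gamma_{a'a'}$ evaluated at $\theta'$. The product (8) is the identity when these blocks take their values at $\theta$.

Let $e_\xi$ be the largest norm of $\Gamma(\theta')-\Gamma(\theta)$ over these blocks and over all such $\xi'$. Then $e_\xi\le C\tau$. Each block is involved for at most $C(r/h)^p$ points $\xi$, so $h^p\sum e_\xi^2\le Ce^2$. In local coordinates, (8) equals $\mathrm{Id}+O(e_\xi)$. Therefore
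$$|\nabla^j(\mu_{\xi'}-\mu_\xi)|\le Cr^{1-j}e_\xi\quad\text{on }B(\xi,10h),\qquad j\le2 .$$
In particular, neighboring maps have the same orientation. As $\Omega^\circ$ is connected, (a) follows.

Take a smooth partition of unity $\chi_\xi(\zeta)=\chi((\zeta-\xi)/h)$, with $\chi$ supported in $(-1,1)^p$. Set $\varphi=\sum_\xi\chi_\xi\mu_\xi$. The identity $\varphi-\mu_\xi=\sum_{\xi'}\chi_{\xi'}(\mu_{\xi'}-\mu_\xi)$ gives (b). Near $\xi$, the map $\varphi$ is within $Cr$ of $z'_{i(\xi)}$. Applying (3) in both directions gives (c).

For (d), (b) shows that $|\bar\partial\varphi|\le Ce_\xi$ near $\xi$. Thus $\bar\partial\varphi$ is bounded and has $L^2$ norm at most $Ce$. Let $u$ be the Cauchy transform of $\mathbf 1_{\Omega^\circ}\bar\partial\varphi$. Then $f=\varphi-u$ is holomorphic on $\Omega^\circ$. The Beurling transform is an isometry of $L^2$ [18, Chapter 4], so $\|\nabla u\|_{L^2}\le Ce$. Hölder's inequality gives $\sup|u|\le C\|\bar\partial\varphi\|_{L^4}\le C\sqrt e$. ∎

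## Appendix B. Proofs of Theorems 2 and 3

We first record how the anchors are used.

**Lemma 5.** *Let $\theta,\theta'\in\Theta$, with well-placed anchors. Suppose that a bounded Lorentz matrix $M$ satisfies $M\iota(z_i)=\lambda_i\iota(z'_i)+O(\nu)$ for all $i$, with $c\le\lambda_i\le C$. Then $\max_i|z_i-z_i'|\le C\nu$.*

*Proof.* The $p+2$ chosen anchors are at mutual distances at least $c$, and $z'_i=z_i$ for each of them. Since $M$ preserves $H$, distinct anchors satisfy $\lambda_i\lambda_j=1+O(\nu)$. There are at least three of them, so each has $\lambda_i=1+O(\nu)$. Their lifts form a well-conditioned basis. Hence $M=\mathrm{Id}+O(\nu)$, and the claim follows. ∎

**Proof of Theorem 2.** By (4) and (5), $\|\Gamma(\theta^1)-\Gamma(\theta^*)\|\to0$ in probability, uniformly over $\Theta$. The error is bounded. It is therefore enough to prove that $\max_i|z_i-z_i'|\to0$ along any sequence of pairs $\theta,\theta'\in\Theta_\tau$ with $e\to0$ and $r\to0$.

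Pass to a subsequence along which the maps $\Phi$ and the five well-placed anchors converge. By Proposition 1(c) and the Arzelà–Ascoli theorem, the maps $\varphi$ converge uniformly along a further subsequence. The limit $\varphi_\infty$ is a bi-Lipschitz map on the limiting domain, and it fixes the five limiting anchors.

By (a) and (b), the gradients $\nabla\varphi$ are bounded. After composing with a reflection if necessary, they are within $Ce_\xi$ of conformal matrices with positive determinant. So the nonnegative function
$$|\nabla\varphi|^3-3^{3/2}\det\nabla\varphi,$$
written with the Frobenius norm, tends to $0$ in $L^1$.

On compact subsets of the interior, the integral of the first term is weakly lower semicontinuous, and that of the second is weakly continuous. The same expression therefore vanishes almost everywhere for the limit, which is thus weakly conformal. By Liouville's theorem in the form of Gehring and Reshetnyak [19], a nonconstant weakly conformal $W^{1,3}$ map on a domain of $\mathbb R^3$ is a Möbius map.

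The computation in Lemma 5, with $\nu=0$, shows that $\varphi_\infty$ is the identity. By (c), $\max_i|z'_i-z_i|\to0$. This holds along a subsequence of every subsequence, which proves the claim. ∎

**Proof of Theorem 3.** Apply Proposition 1 to $(\theta^*,\theta^1)$. By (d), $\varphi$ is within $C\sqrt e$ of a harmonic map $F$, whatever the orientation.

Every point $\zeta$ with $\delta(\zeta)=3h$ is within $\omega+Cr$ of an anchor, and the anchors have the same positions in both networks. By (c),
$$|F(\zeta)-\zeta|\le C(\omega+r+\sqrt e)$$
at such points. The maximum principle extends this bound to $\{\delta\ge3h\}$. Every sensor is within $Cr$ of that set, so (c) gives $\max_i|z_i^1-z_i|\le C(\omega+r+\sqrt e)$. Square, take expectations, and use (4) and (5). ∎

## Appendix C. Proof of Proposition 2

Put $\nu=Z+r$. We may assume that $\nu$ is smaller than a suitable constant. Set $\delta_0=C_1\nu$ with $C_1$ large; in particular $\delta_0\ge400h$. Let $\varphi=f+u$ be given by Proposition 1 for the pair $(\theta^1,\theta)$, and write $e=e(\theta)\le Zr$.

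**Step 1: regularity of $f$.** Since $\sqrt e\le\nu$, parts (c) and (d) give
$$c|\zeta-\zeta'|-C\nu\le|f(\zeta)-f(\zeta')|\le C|\zeta-\zeta'|+C\nu .$$
Let $\delta(\zeta)\ge\delta_0/4$, and rescale $f$ on the disc $B(\zeta,\delta(\zeta)/2)$. The additive error becomes $O(1/C_1)$. Cauchy's estimate gives $|f'(\zeta)|\le C$.

The rescaled functions form a normal family. Any limit as $C_1\to\infty$ is holomorphic and expands distances by a factor at least $c$. So $|f'(\zeta)|\ge c/2$ once $C_1$ is large. Using Cauchy's estimates again,
$$c\le|f'|\le C,\qquad|f^{(j)}|\le C_j\delta^{1-j}\qquad\text{on }\{\delta\ge\delta_0/3\}.\tag{9}$$

**Step 2: the statistic measures $\mathcal Sf$.** We claim that, for $\delta=\delta(\zeta)\ge\delta_0/2$,
$$\big|t_\zeta(\Gamma(\theta)-\Gamma(\theta^1))-\mathcal Sf(\zeta)\big|\le C\Big(\frac Z{\delta^2}+\frac{r^2}{\delta^4}\Big).\tag{10}$$
All lattice points used below lie in the region where (9) holds.

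For a function $F$, put
$$\partial_hF(\xi)=\frac{F(\xi+h)-F(\xi)}h,\qquad\alpha_F(\xi)=\log\frac{\partial_hF(\xi+h)}{\partial_hF(\xi)} .$$
By (a) and (b), $\alpha_\varphi=O(\kappa+\tau/\kappa)$. By (9), $\alpha_f=O(h/\delta)$. Both are at most $1/10$ in modulus.

Let $X^F_\xi$ be the logarithm of the cross-ratio of $F(\xi),\dots,F(\xi+3h)$, so that $X_\xi^\varphi=X_\xi(\theta)$. A direct computation gives
$$X^F_\xi=\frac{\alpha_F(\xi+h)-\alpha_F(\xi)}2-\log\cosh\frac{\alpha_F(\xi)}2-\log\cosh\frac{\alpha_F(\xi+h)}2 .\tag{11}$$

Expand this for $F=f$ about the midpoint $\xi+3h/2$. The cross-ratio is even in $h$ about that point, so
$$X^f_\xi=\tfrac12h^2\,\mathcal Sf(\xi+3h/2)+O(h^4/\delta^4).$$
The function $\mathcal Sf$ is holomorphic and $\psi$ is radial. The mean value property and the midpoint rule therefore give
$$\frac2{h^2}\sum_\xi\psi_{\zeta\xi}X^f_\xi=\mathcal Sf(\zeta)+O(h^2/\delta^4).\tag{12}$$

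To compare $X^\varphi$ with $X^f$, let $\beta$ be the principal logarithm of $\partial_h\varphi/\partial_hf$. Both difference quotients have modulus of order one, so $|\beta|\le C|\partial_hu|$. By (b), $|\bar\partial u|+h|\nabla\bar\partial u|\le Ce_\xi$ on $B(\xi,2h)$. The interior estimate for $\bar\partial$ yields
$$\sup_{B(\xi,h)}|\nabla u|\le C\big(h^{-1}\|\nabla u\|_{L^2(B(\xi,2h))}+e_\xi\big).$$
With $B_\xi=\sum_{j=0}^2|\beta(\xi+jh)|$, it follows that $h^2\sum_\xi B_\xi^2\le Ce^2$.

Now $\alpha_\varphi(\xi)-\alpha_f(\xi)$ equals $\beta(\xi+h)-\beta(\xi)$ modulo $2\pi i$. The two agree unless $B_\xi\ge1$, so their difference is always $O(B_\xi^2)$. Substituting in (11),
$$X^\varphi_\xi-X^f_\xi=\tfrac12\big(\beta(\xi+2h)-2\beta(\xi+h)+\beta(\xi)\big)+O\Big(\frac h\delta B_\xi+B_\xi^2\Big).$$

The weights $\psi_{\zeta\xi}$ are $O(h^2/\delta^2)$ and are supported on $O(\delta^2/h^2)$ points. Their second differences are $O(h^4/\delta^4)$. Sum by parts twice in the first term and apply the Cauchy–Schwarz inequality. This gives
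$$\Big|\sum_\xi\psi_{\zeta\xi}(X_\xi^\varphi-X_\xi^f)\Big|\le C\,\frac{he+e^2}{\delta^2}.$$
The remainder in (6) contributes at most $Ce^2/\delta^2$ to the same weighted sum. Multiply by $2/h^2$, use $e/h\le CZ$ and $Z\le1$, and add (12). This proves (10).

**Step 3: an integral bound.** Let $\tilde f$ be the holomorphic function attached to $\tilde\theta$, and set $\Sigma=\mathcal S\tilde f-\mathcal Sf$. By (10), on $\{\delta\ge\delta_0/2\}$,
$$|\Sigma(\zeta)|\le|t_\zeta(\Gamma(\tilde\theta)-\Gamma(\theta))|+C\big(Z\delta^{-2}+r^2\delta^{-4}\big).$$

Let $\Phi$ be the map of the pilot. Fix $\zeta_1$ with $\delta(\zeta_1)\ge\delta_0$. Let $\gamma$ be the image under $\Phi$ of the radius that joins $0$ to $\Phi^{-1}(\zeta_1)$. Along $\gamma$ we have $\delta\ge\delta_0+c\ell$, where $\ell$ is the length remaining to $\zeta_1$.

Since $\Sigma$ is holomorphic, $|\Sigma(\zeta)|$ is at most its average over $B(\zeta,\delta(\zeta)/2)$. A point $\zeta'$ belongs to these discs only for $\zeta$ in a part of $\gamma$ of length at most $C\delta(\zeta')$. Fubini's theorem gives
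$$\int_\gamma|\Sigma|\,\delta^2\,|d\zeta|\le C\Big(\|\Gamma(\tilde\theta)-\Gamma(\theta)\|_*+Z+\frac{r^2}{\delta_0}\Big)\le C\nu.\tag{13}$$

**Step 4: integrating the Schwarzian.** Along $\gamma$, use $w=f(\zeta)$ as a local coordinate and set $G=\tilde f\circ f^{-1}$. Then $\mathcal SG=\Sigma/f'^2$. Define
$$y_2=(G')^{-1/2},\qquad y_1=Gy_2,$$
continuing a fixed branch from $\Phi(0)$. As is classical [20, Chapter II], both functions solve $y''+\frac12(\mathcal SG)y=0$, and $y_1'y_2-y_1y_2'=1$. By (9), they are bounded.

Let $\ell_1,\ell_2$ be their tangent affine functions at $f(\Phi(0))$. These have bounded coefficients and Wronskian $1$, and they do not depend on $\zeta_1$. Write $w_1=f(\zeta_1)$. Taylor's formula along $f(\gamma)$ gives
$$\ell_1(w_1)-G(w_1)\ell_2(w_1)=\frac12\int_{f(\gamma)}(w_1-w)\,\big(G(w)-G(w_1)\big)\,\mathcal SG(w)\,y_2(w)\,dw .$$
Both differences in the integrand are $O(\delta)$. By (13), the right-hand side is $O(\nu)$.

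If $\ell_2(w_1)$ were small, $\ell_1(w_1)$ would be small too, contradicting the value of the Wronskian. Hence $|\ell_2(w_1)|\ge c$, and
$$\tilde f(\zeta_1)=\mu(f(\zeta_1))+O(\nu),\qquad\mu=\ell_1/\ell_2 .$$

Every pilot position is within $C\nu$ of such a point $\zeta_1$. By (c) and (d), $\tilde z_i=\mu(z_i)+O(\nu)$ for all $i$, possibly after conjugating $z$ or $\tilde z$.

The map $\mu$ is induced by a bounded Lorentz matrix with factor $\lambda=|\ell_2|^2$, which is of order one at the sensors. Conjugation is also induced by a bounded Lorentz matrix. Lemma 5 now gives $\max_i|\tilde z_i-z_i|\le C\nu$. ∎
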